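# How Much Noise Does the Whitened Tensor Need? Nearly Tight Bounds for Private Latent Dirichlet Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

The private spectral algorithm for LDA of DeCarolis, Ram, Esmaeili, Wang and Huang releases the whitened third moment with noise of order $\sigma^{-3/2}/(N\epsilon)$. Here $N$ is the number of documents and $\sigma$ is the smallest nonzero eigenvalue of the second moment. We determine how far any private algorithm can improve on this. Up to rotation, the whitened tensor is equivalent to the Dirichlet prior. For a fixed number of well-conditioned topics, documents of length $L$, and word probabilities at most $\beta$, the number of documents needed to learn it to accuracy $\eta$ is

$$\frac1{L^2\sigma}+\Big(1+\frac{\beta}{L\sigma}\Big)^3\Big(\frac1{\eta^2}+\frac1{\eta\epsilon}\Big),$$

up to a subpolynomial factor. Thus $\sigma^{-3/2}$ cannot be improved for short documents in general, while incoherent topics or long documents remove it from the privacy cost. The lower bound holds under approximate differential privacy. The matching algorithm is purely private, needs no eigenvalue gap, and works on corpora in which most words never appear.

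## 1 Introduction

Latent Dirichlet Allocation (LDA) describes a corpus by $k$ topics over $d$ words and by a prior that says how prevalent each topic is. The spectral algorithm [2] whitens the third moment of the words using the second. It then decomposes the resulting $k\times k\times k$ tensor, whose eigenvalues give the prior.

DeCarolis et al. [1] ask where in this computation noise should be added. Their Configuration 2 keeps the whitening matrix secret and perturbs the small whitened tensor. The price is a sensitivity of order $\sigma^{-3/2}/N$. In the regime $\sigma\asymp1/d$ that they consider, this calls for about $d^{3/2}/\epsilon$ documents to release a constant number of parameters.

This paper has two **goals**: **(1)** to decide whether that price is inherent, and **(2)** to decide whether hiding the whitening matrix can provably help.

For **goal (1)**, we construct two models that differ only on documents containing three words from a small informative set. We then give an algorithm that matches the resulting bound. For **goal (2)**, we prove a stronger lower bound for one-pass algorithms that add noise directly to sums over documents.

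The table shows the outcome for $\sigma\asymp1/d$, $3\le L\le\sqrt d$ and small constant accuracy. Subpolynomial factors are omitted.

| Algorithm | Topics | Documents |
|---|---|---|
| Configuration 2 of [1] | any | $d^{3/2}/\epsilon$ |
| Best possible | no bound on word probabilities | $d^{3/2}/(L^3\epsilon)$ |
| Best possible | word probabilities $O(1/d)$ | $d/L^2+1/\epsilon$ |
| One-pass noisy sums | word probabilities $O(1/d)$ | at least $d/(L^2\epsilon)$ |

**Summary of Contributions**

**(1)** We characterize the private sample complexity of the whitened tensor jointly in $\sigma,\beta,L,\eta$ and $\epsilon$ (Theorem 3).

**(2)** We show that the factor $\sigma^{-3/2}$ is unavoidable for short documents, both for the prior and for the topics (Theorem 4).

**(3)** We separate noise added to sums from noise added after a hidden dimension reduction (Theorem 6).

**(4)** We give a matching algorithm with bounded *global* sensitivity and no gap condition (Theorem 10).

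## 2 Related Work

Private topic modeling has been studied through variational inference [5] and through tensor methods [1, 3, 4]. Wang and Anandkumar [3] assume incoherent components, and [1] questions whether this suits topic models. Our results quantify what such an assumption buys for the prior. For matrices, the role of coherence under entrywise privacy is studied in [6, 7]. We know of no earlier lower bound for privately estimating the LDA prior.

Without privacy, Cai, Ke and Turner [8] found the threshold for testing whether a corpus has more than one topic. In our notation it is $N\asymp1/(L^2\sigma)$, and Theorem 5 is a version of their lower bound for Dirichlet proportions. Our upper bound shows that essentially the same threshold permits private estimation at the parametric rate. Non-private rates for nearly colliding topics appear in [9].

Several tools are adapted from earlier work:

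- Moment matching for topic models is used in [10], and the private two-point argument is from [11].
- The hybrid argument for Theorem 6 follows Cheu and Ullman [12].
- Power iteration on fresh samples appears in [13], and estimating spectra from chains of inner products in [14].
- The three-view algebra is from [17].
- Lemma 8 extends the linear programming approach of [15] from subgraph counts to averages of nonlinear functions of counts. See [16] for related work on private U-statistics.

## 3 Preliminaries and Notations

The topics $\mu_1,\dots,\mu_k$ are distributions on $[d]$ and form the columns of $\mu$. The prior is $\alpha=\alpha_0\pi$, where $\pi$ is a probability vector and $\alpha_0$ is known, as in [1]. Each of $N$ independent documents draws $\theta\sim\mathrm{Dir}(\alpha)$ and then $L\ge3$ independent words from $\mu\theta$. Write $\pi^\downarrow$ for $\pi$ sorted in decreasing order, $\Pi=\mathrm{diag}(\pi)$, and

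$$\Omega=\mathbb E\,\theta\theta^\top=\frac{\Pi+\alpha_0\pi\pi^\top}{\alpha_0+1}.$$

**Definition 1 (Differential privacy).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(D)\in E]\le e^\epsilon\,\mathbb P[\mathcal A(D')\in E]+\delta$ for every event $E$ and all corpora $D,D'$ that differ in one document. We assume $0<\epsilon\le1$ and $0\le\delta\le\epsilon$.

**Definition 2 (Model class).** Fix $k\ge2$, $\alpha_0>0$, $0<\pi_{\min}<1/k$ and $\kappa\ge100k$. The class $\mathcal C(\sigma,\beta)$ consists of the models with

$$\min_i\pi_i\ge\pi_{\min},\qquad \sigma I\preceq\mu^\top\mu\preceq\kappa\sigma I,\qquad \max_{i,w}\mu_i(w)\le\beta .$$

Constants $c,C,K$ depend only on $k,\alpha_0,\pi_{\min},\kappa$, and $c,C$ may change from line to line. The nonzero eigenvalues of $M_2=\mu\Pi\mu^\top/(\alpha_0+1)$ are of order $\sigma$.

A nonempty class has $d\ge1/\sigma$ and $\beta\ge\sigma$. The choice $\beta=\sqrt{\kappa\sigma}$ imposes no restriction on the topics. Up to constants, we therefore cover the whole range by assuming

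$$d\ge C/\sigma,\qquad C\sigma\le\beta\le\sqrt{\kappa\sigma}$$

for a large constant $C$. In particular, $\sigma$ is small. Put

$$h=1+\frac1{L^2\sigma},\qquad v=1+\frac{\beta}{L\sigma},\qquad\text{so that } v^2\le Ch .$$

## 4 Differentially Private Release of the Whitened Tensor

The whitened tensor is $\sum_i\lambda_iu_i^{\otimes3}$, where the $u_i$ are orthonormal and $\lambda_i=\frac{2\sqrt{\alpha_0+1}}{\alpha_0+2}\pi_i^{-1/2}$ [1, 2]. A whitening matrix is determined only up to an orthogonal map, so the tensor is too.

The $\lambda_i$ are the singular values of the tensor's $k\times k^2$ unfolding. Hence the Frobenius distance between two whitened tensors, minimized over orthogonal maps, is of order $\|\pi^\downarrow-\pi'^\downarrow\|_\infty$.

**Problem Statement.** Let $N(\eta)$ be the least $N$ for which some $(\epsilon,\delta)$-DP algorithm achieves $\|\hat\pi-\pi^\downarrow\|_\infty\le\eta$ with probability at least $0.9$ on every model in $\mathcal C(\sigma,\beta)$. The algorithm knows the class. Privacy must hold on all corpora.

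**Theorem 3 (Sample complexity).** Let $\eta\le c$ and $N_\star=h+v^3\big(\eta^{-2}+(\eta\epsilon)^{-1}\big)$. Then

$$cN_\star\le N(\eta)\le Ce^{C\sqrt{\log h}}\,N_\star\log^3N_\star .$$

If $N_\star\gtrsim h^{1+\gamma}$ for a fixed $\gamma>0$, the upper bound improves to $O_\gamma(N_\star\log^3N_\star)$. This includes the cases $\beta\asymp\sqrt\sigma$ and $L\gtrsim\sigma^{-1/2}$.

The proof is in Appendix C.

## 5 Lower Bounds

The proofs for this section are in Appendix A. The first bound reflects the need to see three informative words in one document.

**Theorem 4 (Cost of the third moment).** For every $(\epsilon,\delta)$-DP algorithm there is a model in $\mathcal C(\sigma,\beta)$ on which, with probability at least $1/4$,

$$\|\hat\pi-\pi^\downarrow\|_\infty\ge c\min\Big\{1,\ \sqrt{\frac{v^3}N}+\frac{v^3}{N\epsilon}\Big\}.$$

If $L\sigma\le\beta$, the same bound holds for the relative topic error $\sigma^{-1/2}\max_i\|\hat\mu_i-\mu_i\|_2$ under the best relabeling. The eigenvalue gaps of the hard models' whitened tensors are bounded below by a constant.

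The second bound reflects the need for different documents to share words.

**Theorem 5 (Cost of collisions).** If $\eta\le c$, any algorithm that achieves accuracy $\eta$ with probability $0.9$ on $\mathcal C(\sigma,\beta)$ needs $N\ge c/(L^2\sigma)$, even without privacy.

A *one-pass noisy-sum algorithm* splits the corpus in advance into disjoint batches. For each batch in turn, it chooses a map $\phi$ from documents to the Euclidean ball of radius $\epsilon$, in any dimension, based on the earlier releases. It releases the sum of $\phi$ over the batch plus standard Gaussian noise. Its output is computed from the releases.

After shifting and scaling, this covers the Gaussian mechanism on the raw empirical moments. That is Configuration 1 of [1], with the noise added before centering. It also covers one epoch of variational inference with Gaussian noise on disjoint minibatches. It does not cover reuse of documents or amplification by subsampling.

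**Theorem 6 (Cost of adding noise to sums).** In the setting of Theorem 5, a one-pass noisy-sum algorithm needs $N\ge c/(\epsilon L^2\sigma)$.

## 6 A Matching Differentially Private Algorithm

We replace the whitening matrix by secret nonnegative features, each grown from one seed document. Averaging over all choices of seeds makes every document's influence small.

### 6.1 The Statistic

Fix an integer $T\ge1$. Split the corpus into layers $I_0,\dots,I_{T+1}$ of $n=\lfloor N/(T+2)\rfloor$ documents each. Let $\ell=\min\{\lfloor L/3\rfloor,\lceil\sigma^{-1/2}\rceil\}$. From document $j$ take three disjoint blocks of $\ell$ tokens, with empirical word distributions $x_j,y_j,z_j\in\mathbb R^d$.

Define operators $Q_t$ and, for each seed $j\in I_0$, a feature $f^j$:

$$Q_tf=\frac1{n\sigma}\sum_{i\in I_t}\langle x_i,f\rangle\,y_i,\qquad f^j=Q_T\cdots Q_1\,\frac{y_j}\sigma .$$

The last layer estimates moments of the features:

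$$\hat R(f,f',f'')=\frac1n\sum_{i\in I_{T+1}}\langle x_i,f\rangle\langle y_i,f'\rangle\langle z_i,f''\rangle .$$

Define $\hat R(f,f')$ and $\hat R(f)$ by dropping factors, and let $\hat R$ with no arguments equal $1$.

For a tuple of seeds $\omega=(j_1,\dots,j_{3k})\in I_0^{3k}$, let $S(\omega)$ have the coordinates

$$S_J(\omega)=\hat R\big((f^{j_b})_{b\in J}\big)\prod_{b\notin J}\hat R(f^{j_b}),\qquad J\subseteq[3k],\ |J|\in\{0,2,3\}.$$

Each coordinate is linear in each of the $3k$ features. With $a_b=\mu^\top f^{j_b}$, the population version is

$$S^*_J=\mathbb E_\theta\Big[\prod_{b\in J}\langle a_b,\theta\rangle\Big]\prod_{b\notin J}\langle a_b,\pi\rangle .\tag{1}$$

Let $V$ be the absolute value of the product of the three determinants formed by consecutive groups of $k$ vectors $a_b$.

**Lemma 7 (Reading off the prior without a gap).** There are functions $\psi_0,\dots,\psi_k$, each $1$-Lipschitz for the $\ell_1$ norm and depending only on $k,\alpha_0,\pi_{\min}$, with the following property. For every $\pi$ with $\min_i\pi_i\ge\pi_{\min}$ and all nonnegative $a_1,\dots,a_{3k}$,

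$$\psi_i(S^*)=\pi^\downarrow_i\,\psi_0(S^*)\quad(i\ge1),\qquad \psi_0(S^*)\ge c\,V^8/(S^*_\emptyset)^7,$$

where $0/0=0$.

### 6.2 Sensitivity

Expanding all sums over documents gives $S(\omega)=\sum_F\nu_\omega(F)$. Here $F$ ranges over nonempty sets of at most $3k(T+2)$ document indices. The nonnegative vector $\nu_\omega(F)$ collects the terms that involve exactly the documents in $F$. The *load* of document $i$ is

$$\operatorname{avg}_\omega\sum_{F\ni i}\|\nu_\omega(F)\|_1 .$$

**Lemma 8 (Global sensitivity).** For every $1$-Lipschitz $\psi$ and every $B>0$, there is a function $\Phi$ of the corpus with global sensitivity at most $2B$. It equals $\operatorname{avg}_\omega\psi(S(\omega))$ whenever all loads are at most $B$.

For a sufficiently large constant $K$, assume from now on that

$$N\ge3,\qquad N\ge K^Th^{1+1/T}\log^2N .\tag{2}$$

**Lemma 9 (Loads).** Under any model in the class, with probability at least $0.98$, all loads are at most $B=K^Tv^3\log^3N/N$.

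Lemmas 7–9 are proved in Appendix B.

> **Procedure 1.**
> 1. For $i=0,\dots,k$, compute the function $\Phi_i$ that Lemma 8 assigns to $\psi_i$, with $B$ as in Lemma 9.
> 2. Release $\tilde\Phi_i=\Phi_i+\mathrm{Lap}(2(k+1)B/\epsilon)$.
> 3. Output $\hat\pi_i=\tilde\Phi_i/\tilde\Phi_0$, clipped to $[0,1]$, for $i=1,\dots,k$.

### 6.3 Utility Guarantee

**Theorem 10.** Procedure 1 is $(\epsilon,0)$-DP. Under (2), for every model in $\mathcal C(\sigma,\beta)$, with probability at least $0.9$,

$$\|\hat\pi-\pi^\downarrow\|_\infty\le C^T\Big(\sqrt{\frac{v^3}N}+\frac{v^3\log^3N}{N\epsilon}\Big).$$

The proof is in Appendix C. With the noise doubled, the procedure can be implemented in time $(NL)^{O(T)}$; see Appendix B.2.

### 6.4 Comparison of Configurations

**Remark 11 (Where Configuration 2 cannot be improved).** Take $L=3$ and $\beta=\sqrt{\kappa\sigma}$. Then $v^3\asymp\sigma^{-3/2}$, which is the sensitivity factor of [1]. If also $d\asymp1/\sigma$, Theorem 4 gives a topic error of at least $c\min\{d^{-1/2},d/(N\epsilon)\}$.

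At fixed $k$ and gap, the utility bound of [1] has order $d\sqrt{\log(1/\delta)}/(N\epsilon)$ once it is below the norm $d^{-1/2}$ of a topic. Its dependence on $d,N,\epsilon$ is therefore optimal. Small relative error requires order $d^{3/2}/\epsilon$ documents, far above the $\sqrt d$ suggested in [1].

**Remark 12 (Where it can).** If $\beta\asymp\sigma\asymp1/d$ and $L=3$, constant accuracy takes $(d+1/\epsilon)^{1+o(1)}$ documents. One-pass noisy sums need at least order $d/\epsilon$.

If $L\asymp\sqrt d$ and $\sigma\asymp1/d$, then $\tilde O(\eta^{-2}+(\eta\epsilon)^{-1})$ documents suffice for every $\beta$, with no dependence on $d$. For large $d$, such a corpus contains a vanishing fraction of the vocabulary.

## 7 Conclusion

The factor $\sigma^{-3/2}$ in [1] is the worst case of the true privacy cost $(1+\beta/(L\sigma))^3$. The remaining requirement, about $1/(L^2\sigma)$ documents, does not grow with $1/\epsilon$ when the features are kept secret. We have not determined the dependence on $k$ or $\kappa$, or whether the factor $e^{C\sqrt{\log h}}$ can be removed.

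---

## Appendix A. Lower Bound Proofs

Fix $\pi$ with $\pi_1>\dots>\pi_k>\pi_{\min}$. Let $\pi'=\pi+t(e_1-e_k)$ for $0<t\le t_0$, where $t_0$ is a small constant. The Dirichlet family is a smooth exponential family, so the KL divergence between these two priors is at most $Ct^2$.

### A.1 Proof of Theorem 4

**Matching two moments.** Let $U$ be the plane rotation taking the unit vector $\sqrt{\pi'}$ to $\sqrt\pi$. Put $O=\Pi^{1/2}U\Pi'^{-1/2}$. Direct multiplication gives

$$\mathbf 1^\top O=\mathbf 1^\top,\qquad O\pi'=\pi,\qquad O\Pi'O^\top=\Pi,\qquad O\Omega'O^\top=\Omega .$$

Also $ct\le\|O-I\|\le Ct$, where the lower bound follows from $O\pi'=\pi$. Thus $O\theta'$, for $\theta'\sim\mathrm{Dir}(\alpha_0\pi')$, has the same first two moments as $\theta$.

**The topics.** Put $r=\lceil9\sigma/\beta^2\rceil$ and $q=3\sqrt{r\sigma}$. Since $\beta^2\le\kappa\sigma$, we have $q\le3\sqrt{9+\kappa}\,\sigma/\beta\le1$.

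Take disjoint word sets $W_1,\dots,W_k$ of size $r$, and a further set $W_0$ of size $\lceil1/\sigma\rceil$. This uses at most $C/\sigma$ words. Let $u_i$ be the uniform distribution on $W_i$. Set

$$A=\tfrac12I+\tfrac1{2k}\mathbf 1\mathbf 1^\top,\qquad \mu=(1-q)u_0\mathbf 1^\top+q\,[u_1,\dots,u_k]A,\qquad \mu'=\mu O .$$

The matrix $\mu'$ has the same form as $\mu$, with $AO$ in place of $A$. For small $t_0$, the columns of $AO$ are probability vectors with entries at least $1/(4k)$.

All word probabilities are at most $\max\{\sigma,q/r\}\le\beta$. Moreover,

$$\mu^\top\mu=\frac{(1-q)^2}{|W_0|}\mathbf 1\mathbf 1^\top+9\sigma A^\top A$$

has its eigenvalues in $[9\sigma/4,(9+k)\sigma]$. So both $(\mu,\pi)$ and $(\mu',\pi')$ lie in the class.

**One document.** Call a token informative if it is outside $W_0$. The number $J$ of informative tokens is $\mathrm{Bin}(L,q)$ and is independent of the topic proportions. Given $J=j$, the only part of the document whose law depends on the model is the sequence of indices of the sets $W_i$ containing those tokens.

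These indices are drawn independently from $A\theta$ in one model and from $AO\theta'$ in the other. Their laws coincide for $j\le2$, because the moments match.

For $j\ge3$, reveal the topic proportions as well. We have $\mathrm{KL}(A\theta\,\|\,AO\theta)\le Ct^2$ uniformly in $\theta$. The chain rule then bounds the KL divergence by $Cjt^2$, and Pinsker's inequality bounds the total variation by $Cjt$. Finally,

$$\mathbb E[J\,\mathbf 1\{J\ge3\}]\le\mathbb E[J(J-1)(J-2)]\le(Lq)^3 .$$

If $L\sigma\le\beta$, then $Lq\le C/v$. The two document laws therefore satisfy

$$\mathrm{KL}\le Ct^2/v^3,\qquad \mathrm{TV}\le Ct/v^3 .\tag{3}$$

If $L\sigma>\beta$, then $v\le2$. In that case take $\mu'=\mu$ instead, and (3) follows by data processing from the priors.

**The corpus.** By Pinsker's inequality, the two output laws are within $Ct\sqrt{N/v^3}$ in total variation.

On adjacent corpora, the output laws are within $e^\epsilon-1+\delta\le3\epsilon$. Couple the two corpora document by document, so that they differ in $N\cdot\mathrm{TV}$ documents on average. This shows that the output laws are also within $CtN\epsilon/v^3$.

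Choose $t=c\min\{1,\max(\sqrt{v^3/N},\,v^3/(N\epsilon))\}$. One of the two bounds is then at most $1/2$. The sorted priors are at distance $t$, so under one of the models the error is at least $t/2$ with probability at least $1/4$.

When $\mu'=\mu O$, we have $\max_i\|\mu_i'-\mu_i\|_2\ge ct\sqrt\sigma$. We also have $\|\mu'_i-\mu_j\|_2\ge\sqrt\sigma$ for $i\ne j$. The same argument therefore applies to the topics. ∎

### A.2 Proof of Theorem 5

Let $r=\lfloor1/(32\sigma)\rfloor$ and use the words $(w,s)\in[r]\times\{\pm1\}$. Draw $\Xi\in\{\pm1\}^{r\times k}$ uniformly, with rows $\Xi_w$, and set

$$\mu_i(w,s)=\frac{1+s\langle\Xi_w,e_i-\pi\rangle/2}{2r}.$$

These probabilities are at most $1/r\le\beta$. With $H=I-\pi\mathbf 1^\top$,

$$\mu^\top\mu=\frac1{2r}\Big(\mathbf 1\mathbf 1^\top+\frac14H^\top\frac{\Xi^\top\Xi}rH\Big).$$

Since $r$ is large, $\frac12I\preceq\Xi^\top\Xi/r\preceq2I$ with probability at least $0.99$. We also have $\|x\|^2\le2\|Hx\|^2+2(\mathbf 1^\top x)^2$ and $\|H\|^2\le4k$. On that event the eigenvalues of $\mu^\top\mu$ lie in $[1/(32r),3k/(2r)]$, so the model is in the class.

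Let $P_0$ be the law of $L$ independent uniform words, with expectation $\mathbb E_0$. The likelihood ratio of one document is

$$\mathcal L_\Xi=\mathbb E_\theta\prod_{l=1}^L(1+s_la_{w_l}),\qquad a_w=\langle\Xi_w,\theta-\pi\rangle/2\in[-1,1].\tag{4}$$

For an independent copy $\Xi'$, put $G=\Xi^\top\Xi'/r$ and $X=(\theta-\pi)^\top G(\tilde\theta-\pi)/4$, where $\tilde\theta$ is an independent copy of $\theta$. Given $G$, the variable $X$ has mean zero and $|X|\le\max_{ij}|G_{ij}|\le1$. Hoeffding's lemma gives

$$\mathbb E_0[\mathcal L_\Xi\mathcal L_{\Xi'}]=\mathbb E(1+X)^L\le\exp\big(L^2\max_{ij}G_{ij}^2/2\big).$$

Each $G_{ij}$ is an average of $r$ independent signs. So, for $NL^2<r$, the law of the corpus averaged over $\Xi$ satisfies

$$\chi^2(\,\cdot\,\|P_0^N)\le\sum_{ij}\big(\mathbb E\,e^{NL^2G_{ij}^2/2}-1\big)\le k^2\big((1-NL^2/r)^{-1/2}-1\big).$$

If $NL^2\le cr$, this law is within $0.1$ of $P_0^N$ in total variation. The same holds for the construction with $\pi'$, where we take $t=t_0$.

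An algorithm with accuracy $\eta<t_0/2$ would succeed with probability at least $0.89$ under each of the two mixtures. Its two success events are disjoint and the mixtures are within $0.2$ of each other, which is a contradiction. ∎

### A.3 Proof of Theorem 6

Use the same two mixtures. It suffices to show that, under each, the law of the releases is within $2N\epsilon L^2/r$ of its law under $P_0^N$.

Order the documents by batch. In hybrid $i$, the first $i$ documents follow $P_0$ and the rest follow the model given by $\Xi$. Hybrids $i-1$ and $i$ differ only in document $i$. In both, the map $\phi$ applied to that document is independent of $\Xi$.

Condition on $\Xi$, the earlier documents and the earlier releases. The remaining releases are then the same randomized function of $\phi(\text{document }i)+Z$ in both hybrids, where $Z$ is standard Gaussian. For a fixed $\phi$, the distance between the hybrids is thus at most

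$$\tfrac12\,\mathbb E_{\Xi,Z}\big|\mathbb E_0[(\mathcal L_\Xi-1)g_Z]\big|,\qquad g_Z=e^{\langle Z,\phi\rangle-\|\phi\|^2/2}-1 .$$

For every document, $\mathbb E_Zg_Z^2\le e^{\epsilon^2}-1\le2\epsilon^2$.

Let $\mathcal E$ be the event that $w_1,\dots,w_L$ are distinct. Its complement has probability at most $L^2/(2r)$ under both document laws. It therefore contributes at most $\sqrt2\,\epsilon L^2/r$ to the expectation.

On $\mathcal E$, which requires $L\le r$, expand (4). The linear terms vanish because $\mathbb E_\theta a_w=0$. Hence

$$(\mathcal L_\Xi-1)\mathbf 1_{\mathcal E}=\mathbb E_\theta\sum_{W\subseteq[r],\,|W|\ge2}\chi_W\prod_{w\in W}a_w,\qquad \chi_W=\mathbf 1_{\mathcal E}\,\mathbf 1\{W\subseteq\{w_l\}_l\}\prod_{l:\,w_l\in W}s_l .$$

The $\chi_W$ are orthogonal under $P_0$, and $\mathbb E_0\chi_W^2\le(L/r)^{|W|}\le(L/r)^2$. For fixed $\theta$, the $a_w$ are independent, centered and bounded by $1$. Their products are therefore orthogonal and have norm at most $1$. The inequalities of Jensen and Bessel give

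$$\mathbb E_\Xi\big(\mathbb E_0[(\mathcal L_\Xi-1)\mathbf 1_{\mathcal E}\,g_Z]\big)^2\le\sum_W(\mathbb E_0\chi_Wg_Z)^2\le(L/r)^2\,\mathbb E_0g_Z^2 .$$

So $\mathcal E$ contributes at most $\sqrt2\,\epsilon L/r$. Summing over the $N$ hybrids completes the proof. ∎

## Appendix B. Sensitivity Proofs

### B.1 Proof of Lemma 7

If some $a_b$ is zero, then $S^*=0$, and we set $\psi_i(0)=0$. Otherwise put $s=S^*/S^*_\emptyset$ and $\bar a_b=a_b/\langle a_b,\pi\rangle$. The entries of $\bar a_b$ lie in $[0,1/\pi_{\min}]$, so $s$ is bounded.

Define $P_{bc}=\sum_i\pi_i\bar a_{bi}\bar a_{ci}$ and $H_{bce}=\sum_i\pi_i\bar a_{bi}\bar a_{ci}\bar a_{ei}$. For distinct indices, the Dirichlet moment formulas read

$$(\alpha_0+1)s_{bc}=\alpha_0+P_{bc},$$
$$(\alpha_0+1)(\alpha_0+2)s_{bce}=\alpha_0^2+\alpha_0(P_{bc}+P_{be}+P_{ce})+2H_{bce}.$$

So these entries of $P$ and $H$ are affine functions of $s$.

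Let $A_1,A_2,A_3$ have as rows the three consecutive groups of $k$ vectors $\bar a_b$. The off-diagonal blocks of $P$ are $P^{12}=A_1\Pi A_2^\top$, $P^{13}=A_1\Pi A_3^\top$ and $P^{23}=A_2\Pi A_3^\top$. Hence

$$\Delta=\det P^{12}\det P^{13}\det P^{23}=(V/S^*_\emptyset)^2(\det\Pi)^3$$

is a polynomial in $s$.

Suppose $\Delta>0$ and put $M=(P^{23})^{-1}$, so that $A_3^\top MA_2=\Pi^{-1}$. Let $b,c,e$ range over the first, second and third groups respectively. Define

$$X_{bb'}=\sum_{c,e,c',e'}H_{bce}H_{b'c'e'}M_{e'c}M_{ec'},\qquad Y=P^{13}M(P^{12})^\top .$$

Substitution gives $X=A_1A_1^\top$ and $Y=A_1\Pi A_1^\top$. Therefore the entries of $\pi^\downarrow$ are the Courant–Fischer values of the quotient $u^\top Yu/u^\top Xu\in[0,1]$. In particular, they are determined by $s$.

Now take two such points $s,s'$ with $t=\min(\Delta,\Delta')>0$. By the adjugate formula, $\|M\|$ and $\|X^{-1}\|$ are at most $C/t$ at both points. It follows that

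$$\|M-M'\|\le Ct^{-2}\|s-s'\|,\qquad \|X-X'\|+\|Y-Y'\|\le Ct^{-3}\|s-s'\| .$$

The two quotients thus differ uniformly by at most $Ct^{-4}\|s-s'\|$, and so do the sorted priors. Consequently

$$|\Delta^4\pi_i^\downarrow-\Delta'^4\pi_i'^\downarrow|\le|\Delta^4-\Delta'^4|+t^4|\pi_i^\downarrow-\pi_i'^\downarrow|\le C\|s-s'\| .$$

This also holds when $t=0$.

Put $\psi_0=cS^*_\emptyset\Delta^4$ and $\psi_i=\pi_i^\downarrow\psi_0$. For two vectors of the form (1),

$$S^{*\prime}_\emptyset\|s-s'\|\le\|S^*-S^{*\prime}\|+|S^*_\emptyset-S^{*\prime}_\emptyset|\,\|s\| .$$

So, for small $c$, the functions $\psi_i$ are $1$-Lipschitz on the set of such vectors. Extend them by McShane's formula $\psi_i(S)=\inf_{S^*}\{\psi_i(S^*)+\|S-S^*\|_1\}$. ∎

### B.2 Proof of Lemma 8

Define

$$\Phi=\inf\Big\{\mathbb E\,\psi\Big(\sum_F\xi_F\nu_\omega(F)\Big)+B\sum_i\zeta_i\Big\}.$$

The infimum is over numbers $\zeta_i\ge0$ and joint laws of $(\omega,\xi)$, with $\omega$ uniform and $\xi_F\in[0,1]$. For all $\omega,F,i$ we require

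$$\mathbb E[1-\xi_F\mid\omega]\le\sum_{j\in F}\zeta_j,\qquad \mathbb E\sum_{F\ni i}\xi_F\|\nu_\omega(F)\|_1\le B .$$

The choice $\xi\equiv0$, $\zeta\equiv1$ is always feasible.

Suppose document $i$ is replaced. Given a feasible solution, set $\xi_F=0$ for every $F\ni i$ and increase $\zeta_i$ by $1$. The result is feasible for the new corpus. Each of the two terms of the objective rises by at most $B$. By symmetry, the sensitivity is at most $2B$.

Suppose all loads are at most $B$. Then $\xi\equiv1$, $\zeta\equiv0$ is feasible. Every feasible solution also satisfies

$$\mathbb E\sum_F(1-\xi_F)\|\nu_\omega(F)\|_1\le B\sum_i\zeta_i .$$

Since $\psi$ is $1$-Lipschitz, its objective is at least $\operatorname{avg}_\omega\psi(S(\omega))$. ∎

**Computation.** For each $\omega$, divide the box $[0,S(\omega)]$ into cells of $\ell_1$ diameter at most $B/2$. Take as variables the probability, given $\omega$, that $\sum_F\xi_F\nu_\omega(F)$ lies in each cell, and the expectations of the $\xi_F$ on that event. All constraints are linear in these variables, including that the conditional mean of the sum lies in its cell.

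Evaluate $\psi$ at the cell centers to accuracy $B/2$, by a grid search in constant dimension. Since $1/\sigma\le NL^2$, this gives a linear program of size $(NL)^{O(T)}$. Its value is within $B$ of $\Phi$, and so has sensitivity at most $4B$.

### B.3 Proof of Lemma 9

Write $\Lambda=\log N$, $m=\sum_i\mu_i$ and $\rho(f)=\langle m,f\rangle$. Every word distribution $\mu\theta$ is at most $m$ entrywise. The definitions and (2) give

$$\|m\|_2^2\le C\sigma,\qquad \|m/\sigma\|_\infty\le C\ell v,\qquad \tfrac14\le\frac1{\ell^2\sigma}\le Ch,\qquad n\ge\Lambda^2h\ge c\Lambda^2v^2 .\tag{5}$$

**A tail bound.** Independent variables $X_i\in[0,b]$ satisfy $\mathbb Ee^{X_i/b}\le e^{2\mathbb EX_i/b}$. Their sum therefore exceeds twice its mean plus $3\Lambda b$ with probability at most $N^{-3}$.

Apply this to the tokens in the blocks $x_j$ of one layer, conditioning on the topic proportions and all other blocks. For weights $u_j\ge0$ and a vector $g\ge0$ fixed by the conditioning, with probability at least $1-N^{-3}$,

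$$\sum_ju_j\langle x_j,g\rangle\le2\rho(g)\sum_ju_j+3\Lambda\|u\|_\infty\|g\|_\infty/\ell .\tag{6}$$

The same holds for the blocks $y_j$ or $z_j$. Outside Step 2, we use (6) at most $CN^2$ times, for a total failure probability of $C/N$.

**Step 1: the average feature.** Let $\bar f_t=Q_t\cdots Q_1\operatorname{avg}_{j\in I_0}y_j/\sigma$. Then

$$\bar f_t=\frac1{n\sigma}\sum_{j\in I_t}u_jy_j,$$

where $u_j=1$ on $I_0$ and $u_j=\langle x_j,\bar f_{t-1}\rangle$ on $I_t$ for $t\ge1$. We prove by induction that

$$\max_{j\in I_t}u_j\le A_t\Lambda v,\qquad \operatorname{avg}_{j\in I_t}u_j\le A_t,\qquad\text{where } A_0=1,\ A_{t+1}=CA_t .\tag{7}$$

Assume (7) at layer $t$. Applying (6) to the $y_j$ with $g=m/\sigma$, and using (5), gives $\rho(\bar f_t)\le CA_t$.

**Step 2: words seen by the next layer.** Consider one token in a block $y_j$ of layer $t$ and one token in a block of layer $t+1$. They coincide with probability at most $\|m\|_2^2\le C\sigma$.

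Given that both equal $w$, apply (6) with $g=e_w$ to the remaining tokens of the $y_j$. Except with probability $N^{-3}$,

$$\bar f_t(w)\le\frac{2A_tm(w)}\sigma+\frac{(3\Lambda+1)A_t\Lambda v}{n\ell\sigma}\le\tau_t:=CA_t\ell v .$$

There are at most $3N^2\ell^2$ such pairs over all layers, and $\ell^2\sigma\le4$. The total failure probability is therefore $C/N$.

So $\bar f_t\le\tau_t$ on every word in the blocks of layer $t+1$. When pairing those blocks with any vector $0\le g\le\bar f_t$, we may replace $g$ by $\min(g,\tau_t)$. With this replacement, (6) gives (7) at layer $t+1$.

In the last layer, let $X_j,Y_j,Z_j$ be the inner products of $\bar f_T$ with $x_j,y_j,z_j$. The same argument bounds each of them by $C^T\Lambda v$. By conditional independence and Markov's inequality, except with probability $0.01$,

$$\operatorname{avg}_j(1+X_j)(1+Y_j)(1+Z_j)\le100(1+\rho(\bar f_T))^3\le C^T.\tag{8}$$

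**Step 3: the share of one document.** Let $\phi^i_t\le\bar f_t$ be the sum of the terms of $\bar f_t$ that involve document $i$. Put $b_j=\langle y_j,m/\sigma\rangle$. By (6), $b_j\le C\Lambda v$, and the average of the $b_j$ in each layer is at most $C$.

If $i\in I_t$, then $\rho(\phi_t^i)=u_ib_i/n\le C^T\Lambda^2v^2/n$. In later layers, (6) gives

$$\rho(\phi^i_{t+1})=\frac1n\sum_{j\in I_{t+1}}b_j\langle x_j,\phi^i_t\rangle\le C\rho(\phi^i_t)+\frac{C\Lambda^2v\,\tau_t}{n\ell}.$$

Hence $\rho(\phi^i_T)\le C^T\Lambda^2v^2/n$.

**Step 4: the loads.** By multilinearity, $\operatorname{avg}_\omega\|S(\omega)\|_1$ is a sum of a constant number of products. Each product has at most $3k$ factors, taken from

$$\hat R(\bar f_T),\qquad \hat R(\bar f_T,\bar f_T),\qquad \hat R(\bar f_T,\bar f_T,\bar f_T).$$

Each factor is at most $C^T$ by (8). It thus suffices to bound the terms of a single factor that involve $i$.

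If $i\in I_{T+1}$, these terms total at most $C^T\Lambda^3v^3/n$. Otherwise they total at most

$$\frac1n\sum_j(1+Y_j)(1+Z_j)\langle x_j,\phi_T^i\rangle$$

plus the two analogous sums for $y_j$ and $z_j$. By (6) and (8), each such sum is at most

$$C^T\rho(\phi^i_T)+\frac{C^T\Lambda(\Lambda v)^2\tau_T}{n\ell}\le\frac{C^T\Lambda^3v^3}n .$$

Since $n\ge N/6^T$, the lemma follows for large $K$. ∎

## Appendix C. Utility Proofs

### C.1 Proof of Theorem 10

Privacy follows from Lemma 8, the Laplace mechanism and composition.

For utility, keep the notation of B.3. Put $\|f\|_*^2=\ell^{-1}\sum_wm(w)f(w)^2$ and $\Gamma=\mu^\top\mu/\sigma$. For a block $x$ and $f\ge0$, the multinomial variance formula and (5) give

$$\mathbb E[\langle x,f\rangle^2\mid\theta]\le\rho(f)^2+\|f\|_*^2,\qquad \|m/\sigma\|_*^2\le Cv,\qquad \mathbb E[\|x/\sigma\|_*^2\mid\theta]\le Ch .\tag{9}$$

**Step 1: one layer.** For fixed $f\ge0$, the vector $Q_tf$ is an average of $n$ independent terms. Its mean is $\mu\Omega\mu^\top f/\sigma\le\rho(f)m/\sigma$. The blocks of a document are independent given $\theta$, and $\|\mu^\top y\|_2\le\langle m,y\rangle$. So (9) and $n\ge h$ give

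$$\begin{aligned}
\mathbb E\,\rho(Q_tf)&\le C\rho(f),\\
\mathbb E\|Q_tf\|_*&\le C\sqrt v\,\rho(f)+C\sqrt{h/n}\,\|f\|_*,\\
\mathbb E\|\mu^\top Q_tf-\Gamma\Omega\mu^\top f\|_2&\le C\sqrt{v/n}\,\big(\rho(f)+\|f\|_*\big).
\end{aligned}\tag{10}$$

The layers are independent, so we can iterate these bounds. Starting from a seed and using $n\ge h^{1+1/T}$,

$$\mathbb E\,\rho(f^j)\le C^T,\qquad \mathbb E\|f^j\|_*\le C^T\big(\sqrt v+(h/n)^{T/2}\sqrt h\big)\le C^T\sqrt v .$$

By Markov's inequality, with probability $0.99$,

$$\operatorname{avg}_j\rho(f^j)\le C^T,\qquad \operatorname{avg}_j\|f^j\|_*\le C^T\sqrt v .\tag{11}$$

**Step 2: sampling error.** Condition on the features, and let $R$ denote the expectation of $\hat R$. For $p\le3$ arguments, $R(f_1,\dots,f_p)\le\prod_b\rho(f_b)$. By (9),

$$\mathbb E\,|(\hat R-R)(f_1,\dots,f_p)|\le n^{-1/2}\prod_b\big(\rho(f_b)+\|f_b\|_*\big).$$

Given (11), with probability $0.99$ the average of $|\hat R-R|$ over $p$-tuples of seeds is at most $C^T\sqrt{v^p/n}$ for each $p\le3$. In particular, $\operatorname{avg}_j\hat R(f^j)\le C^T$.

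Now replace the factors $\hat R$ of $S_J(\omega)$ by $R$ one at a time, beginning with the factor indexed by $J$. Different factors use disjoint coordinates of $\omega$, so the average over $\omega$ factorizes at each replacement. This gives

$$\operatorname{avg}_\omega\|S(\omega)-S^*(\omega)\|_1\le C^T\sqrt{v^3/n}.\tag{12}$$

**Step 3: the seeds span all topics.** For $b\in[k]$, put

$$g_0^b=\operatorname{avg}_{j\in I_0}\theta_j(b)\,y_j/\sigma,\qquad g^b_t=Q_tg^b_{t-1}.$$

These vectors are used only in the analysis. By (9),

$$\mathbb E\rho(g_0^b)\le C,\qquad \mathbb E\|g_0^b\|_*\le C\sqrt v,\qquad \mathbb E\|\mu^\top g_0^b-\Gamma\Omega e_b\|_2\le C\sqrt{v/n}.$$

Iterating (10), the matrix $G=\mu^\top[g_T^1,\dots,g_T^k]$ satisfies

$$\mathbb E\|G-(\Gamma\Omega)^{T+1}\|\le C^Tv/\sqrt n .$$

Both $\Gamma$ and $\Omega$ have smallest eigenvalue at least $c$. Also $n\ge(K/6)^Th$ and $v^2\le Ch$. So for large $K$, we have $|\det G|\ge C^{-T}$ with probability $0.99$.

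Since $g_T^b=\operatorname{avg}_j\theta_j(b)f^j$, multilinearity of the determinant gives

$$\det G=\operatorname{avg}_{j_1,\dots,j_k}\Big(\prod_b\theta_{j_b}(b)\Big)\det[\mu^\top f^{j_1},\dots,\mu^\top f^{j_k}].$$

The weights lie in $[0,1]$, so $\operatorname{avg}_\omega V\ge|\det G|^3$. By (11), $\operatorname{avg}_\omega S^*_\emptyset\le C^T$. Lemma 7 and Hölder's inequality now give

$$\Psi:=\operatorname{avg}_\omega\psi_0(S^*(\omega))\ge c\,\frac{(\operatorname{avg}_\omega V)^8}{(\operatorname{avg}_\omega S^*_\emptyset)^7}\ge C^{-T}.\tag{13}$$

**Step 4: the output.** With probability $0.99$, all the Laplace variables are at most $CB/\epsilon$ in absolute value. This event, the event of Lemma 9, and (11)–(13) hold together with probability at least $0.9$.

On their intersection, Lemmas 7 and 8 and (12) give

$$|\tilde\Phi_0-\Psi|\le E,\qquad |\tilde\Phi_i-\pi_i^\downarrow\Psi|\le E,\qquad E=C^T\sqrt{v^3/n}+CB/\epsilon .$$

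If $E\le\Psi/2$, the ratio has error at most $4E/\Psi$. Otherwise clipping gives the same bound. The theorem follows from (13) and $n\ge N/6^T$. ∎

### C.2 Proof of Theorem 3

For small $\eta$, Theorem 4 forces $N\ge cv^3/\eta^2$ and $N\ge cv^3/(\eta\epsilon)$. Theorem 5 forces $N\ge c/(L^2\sigma)$. Together these give $N(\eta)\ge cN_\star$.

For the upper bound, apply Theorem 10 with $T=\lceil\sqrt{\log h}\,\rceil$, for which $C^Th^{1/T}\le Ce^{C\sqrt{\log h}}$. If $N_\star\gtrsim h^{1+\gamma}$, take $T=\lceil1/\gamma\rceil$ instead.

When $\beta\asymp\sqrt\sigma$, we have $v^3\asymp h^{3/2}$. When $L\gtrsim\sigma^{-1/2}$, we have $h\le C$. In both cases $\gamma=1/2$ applies. ∎
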